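\documentclass[a4paper,11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pf}{\mathcal{P}^{\rightarrow}}
\newcommand{\Pb}{\mathcal{P}^{\leftarrow}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Quantitative Identifiability in Additive~Noise~Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based methods can tell cause from effect in an additive noise model because the data distribution keeps a positive distance from all models with the opposite direction. This gap vanishes for linear Gaussian models, and one expects it to grow with the nonlinearity of the edge function and the non-Gaussianity of the noise. We determine its size near the linear Gaussian case, for smooth monotone edge functions with bounded slopes and completely arbitrary densities. The two departures can cancel each other. They do so along an explicit family with three shape parameters. Up to constant factors, the gap equals the Hellinger distance to this family, except in an exponentially thin layer, where we determine the order of its logarithm. As a consequence, over any compact class of densities, a model at distance $t$ from the Gaussian distributions has a gap of at least $\exp(-C/t^2)$, and this order is attained. There are also identifiable models at distance $t$ from all the classical non-identifiable cases for which every method needs $\exp(c/t)$ observations.
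\end{abstract}

\section{Introduction}
Whether $X$ causes $Y$ or $Y$ causes $X$ cannot be read off from their joint distribution without assumptions. A popular assumption is that the effect is a function of the cause plus independent noise. If the function is linear and all variables are Gaussian, both directions fit equally well. Non-Gaussian noise \citep{Shi06} or a nonlinear function \citep{Hoy09} usually breaks the tie. The smooth exceptions were sorted into five types by \citet{Zha09}, and \citet{Pet14} carried identifiability over to larger networks.

These results say that a certain distance is positive. In practice one needs to know how large it is. \citet{Now16} select the graph by a penalized likelihood in which both the edge functions and the noise densities are unknown. Their consistency proof rests on a positive Kullback--Leibler gap between the true density and each wrong model class. Their simulations suggest that the decision becomes reliable once the model is sufficiently nonlinear or non-Gaussian, and they ask for a criterion that indicates when there is too little information to decide. The same gap enters the conditions of \citet{Bue14}. \citet{Jak22} bound it for trees in terms of local quantities, among them the gap for reversing a single edge. \citet{Kpo14} prove consistency for two variables and leave rates open. Near-Gaussian noise has been studied for linear models by \citet{Sok14}, and as a perturbation of partially linear Gaussian models by \citet{Rot18}. We are not aware of a result that gives the size of the gap when the function and both densities are free to vary.

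We give such a result here. It shows that nonlinearity and non-Gaussianity do not add up. There is a family of models, with two skewness parameters and one kurtosis parameter, in which they compensate each other almost exactly, and the gap is governed by the distance to this family. The family is strictly larger than the classical list of exceptions near the Gaussian. Its additional members are identifiable, but their gap is exponentially small. No smoothness, positivity or moment condition is imposed on the densities, so the differential equation of \citet{Hoy09} cannot be applied to the models under study.

The family itself is built from local solutions of a functional equation that goes back to \citet{Nar23}; see also \citet{Arn99}. These also solve the equation of \citet{Hoy09}, and we claim no novelty for the local formulas. Our contribution is to show that all local solutions matter statistically, including those that do not extend to a reversible density, and that near the Gaussian nothing else does.

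Section~2 introduces the gap and the family. Section~3 states the assumptions and the main theorems. Section~4 gives examples and treats unrestricted backward models and larger networks. All proofs are in the appendix.

\section{The Setting}

\subsection{Notation and Definitions}
An \emph{additive noise model (ANM)} from $X$ to $Y$ has the form $Y=f(X)+\epsilon$ with $\epsilon$ independent of $X$. Given a class $\F$ of edge functions, the forward and backward density classes are
\begin{align*}
 \Pf=\{p_1(x)\,p_2(y-f(x)) : f\in\F\},\qquad
 \Pb=\{p_3(y)\,p_4(x-g(y)) : g\in\F\},
\end{align*}
where $p_1,\dots,p_4$ range over all probability densities on $\R$. We write $z=(x,y)$, denote the $L^2$-norm by $\|\cdot\|$, and use the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|$. The \emph{gap} of $p\in\Pf$ is
\begin{align*}
 \Gamma(p)=\inf_{q\in\Pb}h(p,q).
\end{align*}
Nonlinearity and non-Gaussianity are measured together by $N(p)$, the Hellinger distance from $p$ to the set of bivariate Gaussian densities. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. We put $e^{-c/0}=0$.

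The gap controls the statistical problem from both sides. The two directions have the same penalty in the score of \citet{Now16}, so their population scores differ by $\inf_{q\in\Pb}\KL(p\|q)\ge\Gamma(p)^2$. In a finite sample, maximum likelihood over subclasses of $\Pf$ and $\Pb$ can choose the wrong direction only if the fitted density is at Hellinger distance at least $\Gamma(p)$ from the truth. Conversely, for any method using $n$ i.i.d.\ observations, the error probabilities under $p$ and under $q\in\Pb$ sum to at least $1-\sqrt n\,h(p,q)$. Hence at least of order $\Gamma(p)^{-2}$ observations are needed.

\subsection{A family of almost reversible models}\label{sec:family}
Let $\theta=(m,\alpha_1,\alpha_2,\omega,\beta_1,\beta_2,\kappa)\in\R^8$, where $m\in\R^2$ is a location, $\alpha_i>0$ and $0<\omega<\sqrt{\alpha_1\alpha_2}$. We call $\beta=(\beta_1,\beta_2)$ and $\kappa$ the \emph{shape parameters}. Let $E_i$ solve the linear equation
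\begin{align*}
 E_i''=\alpha_i(1+\kappa E_i)+\beta_iE_i',\qquad E_i(0)=E_i'(0)=0,
\end{align*}
and put $S_i=E_i'/\alpha_i$. Near the origin, define
\begin{align*}
 M(x,y)&=E_1(x)+E_2(y)+\kappa E_1(x)E_2(y)-\omega S_1(x)S_2(y),\\
 \ell(x,y)&=-\kappa^{-1}\log\{1+\kappa M(x,y)\},
\end{align*}
with $\ell=-M$ if $\kappa=0$. This function is analytic in $(z,\theta)$. If the shape parameters vanish, it is the Gaussian exponent $-\alpha_1x^2/2-\alpha_2y^2/2+\omega xy$.

Both $1+\kappa E_i$ and $S_i$ solve $w''=\alpha_i\kappa w+\beta_iw'$. Since $e^{-\kappa\ell}=(1+\kappa E_1)(1+\kappa E_2)-\kappa\omega S_1S_2$, we obtain
\begin{align}\label{eq:riccati}
 \ell_{xx}=-\alpha_1+\beta_1\ell_x+\kappa\ell_x^2,\qquad
 \ell_{yy}=-\alpha_2+\beta_2\ell_y+\kappa\ell_y^2,
\end{align}
by continuity also for $\kappa=0$. Define $f^\circ$ by $\ell_y(x,f^\circ(x))=0$ and $f^\circ(0)=0$, and put $a^\circ(x)=\ell(x,f^\circ(x))$ and $\nu^\circ(u)=\ell(0,u)$. By \eqref{eq:riccati}, the function $u\mapsto\ell_y(x,f^\circ(x)+u)$ solves an initial value problem that does not involve $x$. It therefore equals $(\nu^\circ)'$. Defining $g^\circ,b^\circ,\mu^\circ$ in the same way with $x$ and $y$ exchanged, we have near the origin
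\begin{align}\label{eq:local}
 \ell(x,y)=a^\circ(x)+\nu^\circ(y-f^\circ(x))=b^\circ(y)+\mu^\circ(x-g^\circ(y)).
\end{align}
Thus $e^\ell$ is locally an ANM in both directions. The definition also gives the scaling rule
\begin{align}\label{eq:scaling}
 \ell(z;\beta,\kappa)=s^{-2}\ell(sz;\beta/s,\kappa/s^2),\qquad s>0.
\end{align}
It shows that \eqref{eq:local} holds up to a radius of order $1/\delta$, where
\begin{align*}
 \delta=\delta(\theta)=(\beta_1^4+\beta_2^4+\kappa^2)^{1/4}.
\end{align*}

To obtain densities on $\R^2$, we return to the Gaussian beyond this radius. Fix a smooth even function $\chi$ that is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and a small $r>0$. For each of the six functions $\varphi^\circ$ in \eqref{eq:local}, let $T\varphi^\circ$ be its Taylor polynomial at $0$, of degree one for $f^\circ,g^\circ$ and of degree two for the others. Put
\begin{align*}
 \varphi_\theta(t)=T\varphi^\circ(t)+\chi(\delta t/r)\,(\varphi^\circ-T\varphi^\circ)(t),
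\end{align*}
and define a forward and a backward density by
\begin{align*}
 p_\theta(m+z)\propto e^{a_\theta(x)+\nu_\theta(y-f_\theta(x))},\qquad
 q_\theta(m+z)\propto e^{b_\theta(y)+\mu_\theta(x-g_\theta(y))}.
\end{align*}

As an illustration, take the \emph{standard form} $m=0$, $\alpha_1=\alpha_2=1$, $\omega=\rho\in(0,1)$, which can always be reached by a change of units. The derivatives of $\ell$ with respect to $\beta_1,\beta_2,\kappa$ at zero are
\begin{align}\label{eq:scores}
 -\frac{x^3-3\rho x^2y}{6},\qquad -\frac{y^3-3\rho xy^2}{6},\qquad
 \frac{x^4-4\rho x^3y+6\rho^2x^2y^2-4\rho xy^3+y^4}{12}.
\end{align}
To first order in the shape parameters, the forward model is therefore
\begin{align*}
 \nu^\circ(u)&\approx-\tfrac12u^2-\tfrac16\beta_2u^3+\tfrac1{12}\kappa u^4,\\
 f^\circ(x)&\approx\rho x+\tfrac12\rho(\beta_1+\rho\beta_2)x^2-\tfrac13\kappa\rho(1-\rho^2)x^3,\\
 a^\circ(x)&\approx-\tfrac12(1-\rho^2)x^2+\tfrac16\{(3\rho^2-1)\beta_1+2\rho^3\beta_2\}x^3
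 +\tfrac1{12}\kappa(1-\rho^2)(1-3\rho^2)x^4 .
\end{align*}
Skewness can hide a quadratic term of the edge function, and kurtosis can hide a cubic term.

\section{Theoretical Results}
We use the following assumptions.
\begin{enumerate}
 \renewcommand{\theenumi}{(A\arabic{enumi})}
 \renewcommand{\labelenumi}{\theenumi}
 \item\label{ass:F} Edge functions: For some $0<\lambda<\Lambda<1$ and $L>0$,
 \begin{align*}
  \F=\{f\in C^3(\R):\lambda\le f'\le\Lambda,\ |f''|\le L,\ |f'''|\le L\}.
 \end{align*}
 \item\label{ass:G} Reference model: $\gamma$ is a bivariate Gaussian density whose two regression slopes lie in $(\lambda,\Lambda)$.
 \item\label{ass:K} Compactness: The densities of the cause and of the noise of the true model belong to a set $\mathcal K$ of densities that is compact in $L^1(\R)$.
\end{enumerate}

Assumption~\ref{ass:F} describes monotone relations that are neither flat nor close to deterministic. The bound $\Lambda<1$ is partly a choice of units. Rescaling $Y$ multiplies one slope and divides the other, and for a Gaussian the product of the slopes is the squared correlation. So after rescaling, and possibly a change of sign, every correlated Gaussian density satisfies \ref{ass:G} for suitable $\lambda,\Lambda$. Assumption~\ref{ass:K} is needed only for the global statement in Theorem~\ref{thm:global}, and it is never imposed on the backward model.

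Write $\gamma=p_{\theta^*}$, where $\theta^*$ has zero shape parameters. We fix $r$, a closed ball $\Theta$ around $\theta^*$, and $c_0>0$ as in Lemma~\ref{lem:family} below. Then $p_\theta\in\Pf$, $q_\theta\in\Pb$ and
\begin{align}\label{eq:tiny}
 h(p_\theta,q_\theta)\le e^{-2c_0/\delta(\theta)^2}\qquad\text{for all }\theta\in\Theta.
\end{align}
Let $\Delta(p)=\min_{\theta\in\Theta}h(p,p_\theta)$. Our main theorem reduces the nonparametric quantity $\Gamma(p)$ to this fit of eight parameters.

\begin{theorem}\label{thm:main}
 Assume \ref{ass:F} and \ref{ass:G}. There are $\tau,c,C>0$ with the following property. Let $p\in\Pf$ satisfy $h(p,\gamma)\le\tau$, let $\theta$ attain the minimum in $\Delta(p)$, and put $\delta=\delta(\theta)$.
 \begin{enumerate}
  \item[(a)] If $\Delta(p)\ge e^{-c_0/\delta^2}$, then \ $c\,\Delta(p)\le\Gamma(p)\le2\Delta(p)$.
  \item[(b)] If $\Delta(p)<e^{-c_0/\delta^2}$, then \ $e^{-C/\delta^2}\le\Gamma(p)\le2e^{-c_0/\delta^2}$.
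 \end{enumerate}
\end{theorem}

The constants do not depend on the densities of the cause and the noise. These may be unbounded, discontinuous or heavy-tailed. Under \ref{ass:K} the gap can be small only near a Gaussian, which leads to a global bound.

\begin{theorem}\label{thm:global}
 Assume \ref{ass:F}. There is a constant $C$, depending only on $\F$ and $\mathcal K$, such that every $p\in\Pf$ satisfying \ref{ass:K} has
 \begin{align*}
  \Gamma(p)\ge\exp\{-C/N(p)^2\}.
 \end{align*}
\end{theorem}

In other words, a model that can be reversed up to a small error $\varepsilon$ lies within $C/\sqrt{\log(1/\varepsilon)}$ of a Gaussian. The same rate appears in the stability estimate of \citet{Sap51} for Cram\'er's theorem. Theorem~\ref{thm:examples} below shows that it cannot be improved here.

\begin{remark}
 By Lemma~\ref{lem:parts}, each ingredient of the model gives a lower bound for $\Delta(p)$ on its own. For example, $\Delta(p)$ is at least the Hellinger distance from the noise density to the translates of the densities proportional to $e^{\nu_\theta}$, $\theta\in\Theta$, whatever the edge function and the cause may be.
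\end{remark}

\section{Examples and Extensions}

\subsection{The Roles of Nonlinearity and Non-Gaussianity}
Take $\gamma$ in standard form. Let $\T$ be the nine-dimensional space spanned by the polynomials of degree at most two and the three polynomials in \eqref{eq:scores}. Consider a path $p_t\in\Pf$ through $\gamma$ that is differentiable in quadratic mean. If its score is not in $\T$, Lemma~\ref{lem:family} gives $\Delta(p_t)\asymp|t|$ and $\delta^2=O(|t|)$. Theorem~\ref{thm:main}(a) then yields $\Gamma(p_t)\asymp|t|$. This is the behaviour suggested by the simulations of \citet{Hoy09} and \citet{Now16}. If the score is in $\T$, then $\Gamma(p_t)=o(t)$, and the loss can be severe.

\begin{theorem}\label{thm:examples}
 Assume \ref{ass:F} and take $\theta$ in standard form with $\rho\in(\lambda,\Lambda)$. The following holds for all small $t>0$.
 \begin{enumerate}
  \item[(a)] If $(\beta_1,\beta_2,\kappa)=(t,0,0)$, then $p_\theta$ has standard Gaussian noise, $N(p_\theta)\asymp t$, and $\log(1/\Gamma(p_\theta))\asymp t^{-2}$.
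  \item[(b)] If $(\beta_1,\beta_2,\kappa)=(0,0,-t)$, then $\log(1/\Gamma(p_\theta))\asymp t^{-1}$. Moreover, $h(p_\theta,p)\ge ct$ for the density $p$ of every ANM from $X$ to $Y$ with infinitely divisible noise and a measurable edge function.
 \end{enumerate}
\end{theorem}

In both examples the cause and the noise have smooth, strongly log-concave densities, which stay in a compact set as $t\to0$. Before the cut-off, the edge function in (a) is $\rho(e^{tx}-1)/t$, and the density in (b) is proportional to
\begin{align*}
 \bigl\{\cos(\sqrt t\,x)\cos(\sqrt t\,y)+\rho\sin(\sqrt t\,x)\sin(\sqrt t\,y)\bigr\}^{1/t}.
\end{align*}

In all five non-identifiable types of \citet[Table~1]{Zha09}, the noise is an affine image of a Gaussian variable, of the logarithm of a gamma variable, or of the difference of two independent such logarithms. These laws are infinitely divisible \citep{Ste04}. The model in (b) thus has distance at least $ct$ from the whole list, and still no method can orient it reliably from fewer than $e^{c/t}$ observations. In particular, no power of the distance to this list bounds the gap from below.

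\subsection{Arbitrary Backward Functions}
Let $\Gamma_*(p)$ be the Hellinger distance from $p$ to all backward ANMs, with any measurable edge function. The next result gives conditions on $p$ alone under which our bounds apply to $\Gamma_*(p)$.

\begin{proposition}\label{prop:free}
 Suppose that the regression function $g_0(y)=\mathbb E[X\mid Y=y]$ belongs to $\F$, and that the conditional densities $p(\cdot\mid y)$ have variance and Fisher information for location at most $K$. Then $\Gamma_*(p)\le\Gamma(p)\le C\,\Gamma_*(p)$, where $C$ depends only on $K$.
\end{proposition}

\subsection{Larger Networks}
An ANM with directed acyclic graph (DAG) $D_0$ consists of equations $X_k=f_k(X_{\mathrm{pa}(k)})+\epsilon_k$, $k=1,\dots,d$, with independent noise terms. The following is a quantitative version of the reduction to two variables in \citet{Pet14}.

\begin{proposition}\label{prop:network}
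 Let $p$ be the density of an ANM with DAG $D_0$. Let $D$ be a DAG with a topological order that is not a topological order of $D_0$. Then there are an edge $j\to k$ of $D_0$ and a set $S\subseteq\{1,\dots,d\}\setminus\{j,k\}$, containing all other parents and no descendant of $k$ in $D_0$, such that every ANM density $q$ with DAG $D$ satisfies
 \begin{align*}
  \KL(p\|q)\ge\mathbb E\bigl[\Gamma_*(p_{jk\mid X_S})^2\bigr].
 \end{align*}
 Here $p_{jk\mid X_S}$ is the conditional density of $(X_j,X_k)$ given $X_S$.
\end{proposition}

This conditional density is a bivariate ANM with noise $\epsilon_k$, whose edge function is a section of $f_k$. Each value of $X_S$ for which it meets the conditions of Proposition~\ref{prop:free} and of Theorem~\ref{thm:main} or~\ref{thm:global} contributes the corresponding bound to the score gap of the wrong order.

\section{Conclusions}
We determined the order of the identifiability gap of additive noise models near the linear Gaussian case, without assumptions on the densities. The relevant quantity is the distance to a family with three shape parameters. The distance to the Gaussian models, or to the classical non-identifiable ones, can be exponentially larger. This suggests comparing the data with the family $p_\theta$ before trusting a small score difference.

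The results have limits. The constants come from compactness arguments and are not explicit. Assumption~\ref{ass:F} excludes unbounded slopes, such as that of a cubic polynomial, and slopes that tend to zero, as in the non-Gaussian exceptions of \citet{Zha09}. The size of the gap near those exceptions remains open. For more than two variables we have only a lower bound.

\appendix
\section{Proofs}
The proof of Theorem~\ref{thm:main}(a) follows the pattern of the stability argument of \citet{Bia91}: project on the finite-dimensional family, normalize the remainder, and pass to a limit. Without smoothness this limit is only a weak one. We show that it is nonzero by an argument in the spirit of compensated compactness \citep{Mur78}. For part (b) we pass to a limit on the scale $1/\delta$ and continue it analytically to the whole plane.

Given $f,g$ with difference quotients in $[\lambda,\Lambda]$, we use the four coordinates
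\begin{align*}
 \xi_1=x,\qquad\xi_2=y-f(x),\qquad\xi_3=y,\qquad\xi_4=x-g(y).
\end{align*}
Any two of them form a bi-Lipschitz bijection of $\R^2$, with constants depending only on $\lambda$ and $\Lambda$. For $(\xi_2,\xi_4)$ this follows from $\Lambda<1$ and the contraction principle, and for the other pairs it is immediate. If $f,g\in C^k$, these maps are $C^k$ diffeomorphisms. Statements about the forward model have backward counterparts, which we use without further comment.

\begin{lemma}\label{lem:family}
 Assume \ref{ass:F} and \ref{ass:G}. If first $r$ and then the ball $\Theta$ are chosen small enough, the following holds on $\Theta$.
 \begin{enumerate}
  \item[(i)] We have $f_\theta,g_\theta\in\F$. The functions $a_\theta,\nu_\theta,b_\theta,\mu_\theta$ and their first derivatives vanish at $0$, and their second derivatives lie in $[-C,-c]$.
  \item[(ii)] Inequality \eqref{eq:tiny} holds for some $c_0>0$.
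  \item[(iii)] The map $\theta\mapsto\sqrt{p_\theta}\in L^2(\R^2)$ is continuously differentiable and bi-Lipschitz. In units where $\gamma$ has standard form, its partial derivatives at $\theta^*$ together with $\sqrt\gamma$ span $\sqrt\gamma\,\T$.
 \end{enumerate}
\end{lemma}
\begin{proof}
Consider the compact set of parameters with $\delta\le1$ and $(\alpha_1,\alpha_2,\omega)$ in a small closed ball around its value at $\theta^*$. By the analytic implicit function theorem, there is $r_*>0$ such that on this set the six functions $\varphi^\circ$ are analytic in $(t,\theta)$ for $|t|\le r_*$, and \eqref{eq:local} holds for $|z|\le r_*/2$. Let $k=1$ for $f^\circ,g^\circ$ and $k=2$ otherwise. By \eqref{eq:scaling},
\begin{align}\label{eq:scaling2}
 \varphi^\circ(t;\beta,\kappa)=s^{-k}\varphi^\circ(st;\beta/s,\kappa/s^2),\qquad \delta\le s\le1,\ s>0.
\end{align}
With $s=\delta$, this extends $\varphi^\circ$ to $|t|\le r_*/\delta$ and \eqref{eq:local} to $|z|\le r_*/(2\delta)$. It also shows that the $j$th derivative of $\varphi^\circ$ is $O(\delta^{j-k})$ there for $j>k$.

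The polynomial $T\varphi^\circ$ is determined by the Hessian of $\ell$ at $0$, so it is that of the Gaussian model. For $r\le r_*/2$, Taylor's formula and the product rule show that the $k$th derivative of $\varphi_\theta$ differs from that of $T\varphi^\circ$ by $O(r)$. For fixed $r$, the second and third derivatives of $f_\theta$ and $g_\theta$ are $O(\delta)$. This proves (i).

The exponents defining $p_\theta$ and $q_\theta$ both equal $\ell$ for $|z|\le r/(2\delta)$. By (i), both lie between $-C|z|^2$ and $-c|z|^2$ everywhere. Hence $h(p_\theta,q_\theta)\le Ce^{-c/\delta^2}$, and (ii) follows after shrinking $\Theta$.

For (iii), note that $\varphi_\theta(t)$ is $C^1$ in $(t,\theta)$. Indeed $\delta$ is smooth where it is positive, and the cut-off is locally equal to $1$ where $\delta=0$. For $|t|\le2r/\delta$, formula \eqref{eq:scaling2} with $s=\min(1,2r/|t|)$ gives $|\partial_\theta\varphi^\circ(t)|\le Cs^{-4}$. Also $|\partial_\theta\delta|\le C/\delta$, and $1/\delta\le|t|/r$ wherever $\chi'(\delta t/r)\ne0$. So $|\partial_\theta\varphi_\theta(t)|$ is bounded by a fixed polynomial in $|t|$. By (i) and dominated convergence, $\sqrt{p_\theta}$ is $C^1$ in $L^2$.

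At $\theta^*$, the partial derivatives of $\log p_\theta$ are, up to additive constants, two independent linear forms, three independent quadratic forms, and the polynomials \eqref{eq:scores}. This identifies the span. It also shows that the derivative is injective, so the map is bi-Lipschitz on a small ball.
\end{proof}

The next lemma shows that the family accounts for all cancellations of first order. For $\gamma$ in standard form, let $\T^\rightarrow$ be the space of functions
\begin{align*}
 u(x)+v(y-\rho x)+w(x)(y-\rho x),\qquad u(x),\ v(y-\rho x),\ w(x)\in L^2(\gamma).
\end{align*}
Define $\T^\leftarrow$ by exchanging $x$ and $y$.

\begin{lemma}\label{lem:tangent}
 $\T^\rightarrow\cap\T^\leftarrow=\T$.
\end{lemma}
\begin{proof}
Each polynomial in \eqref{eq:scores} becomes affine in $y$ after subtracting a multiple of $(y-\rho x)^3$ or $(y-\rho x)^4$. The same holds for quadratic polynomials with $(y-\rho x)^2$. So $\T\subseteq\T^\rightarrow$, and $\T\subseteq\T^\leftarrow$ by symmetry. It remains to show that the intersection has dimension nine.

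Decompose $L^2(\gamma)$ into the spaces of Hermite polynomials of degree $k$, and identify the $k$th space with the homogeneous polynomials of degree $k$ by the Wick product \citep{Jan97}. Under $\gamma$, the variables $x$ and $y-\rho x$ are independent. Hence each Hermite component of an element of $\T^\rightarrow$ lies in $\T^\rightarrow$, and for $k\ge1$ the components of degree $k$ correspond to
\begin{align*}
 V_k=\mathrm{span}\{x^k,\ x^{k-1}y,\ (y-\rho x)^k\}.
\end{align*}
Let $V_k'$ be the backward counterpart. The degrees $k\le2$ contribute $1+2+3$ dimensions to the intersection.

For $k\ge3$, both spaces have dimension three, and their sum contains $x^k$, $x^{k-1}y$, $xy^{k-1}$ and $y^k$. The coefficients of $\binom kj x^jy^{k-j}$ in $(y-\rho x)^k$ and $(x-\rho y)^k$ are $(-\rho)^j$ and $(-\rho)^{k-j}$. For $2\le j\le k-2$ they form a matrix of rank $\min(2,k-3)$, because $0<\rho<1$. Thus $\dim(V_k\cap V_k')=2-\min(2,k-3)$. This is $2$ for $k=3$, $1$ for $k=4$, and $0$ for $k\ge5$.
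\end{proof}

We write $\sqrt{p_\theta}=\bar A(x)\bar B(y-\bar f(x))$, where $\|\bar A\|=\|\bar B\|=1$ and $\bar B\propto e^{\nu_\theta/2}$.

\begin{lemma}\label{lem:parts}
 Let $\theta\in\Theta$, let $p$ be a forward ANM density with a measurable edge function, and put $t=h(p,p_\theta)$. After moving a constant between the edge function and the noise, we have $\sqrt p=A(x)B(y-f(x))$ with nonnegative unit vectors $A,B$ such that
 \begin{align*}
  \|A-\bar A\|\le t,\qquad\|B-\bar B\|\le t,\qquad
  \int\bar A^2\min\{1,(f-\bar f)^2\}\le Ct^2 .
 \end{align*}
\end{lemma}
\begin{proof}
We have $1-t^2/2=\int A\bar Ak$, where $k(x)=\langle B(\cdot-f(x)),\bar B(\cdot-\bar f(x))\rangle\in[0,1]$. Since $0<\int A\bar A\le1$, it follows that $\int A\bar A\ge1-t^2/2$ and that $k(x_0)\ge1-t^2/2$ for some $x_0$. Choose the constant so that $f(x_0)=\bar f(x_0)$. This gives the first two inequalities.

By the triangle inequality, $\bar A(x)\{\bar B(y-f(x))-\bar B(y-\bar f(x))\}$ has norm at most $3t$. Strong concavity of $\nu_\theta$ gives $\langle\bar B(\cdot-s),\bar B\rangle\le e^{-cs^2}$. Hence $\|\bar B(\cdot-s)-\bar B\|^2\ge c\min(1,s^2)$, and the third inequality follows.
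\end{proof}

Two further lemmas concern exact reversibility on the whole plane.

\begin{lemma}\label{lem:rect}
 Let $f,g$ have difference quotients in $[\lambda,\Lambda]$. If $U_1,\dots,U_4\subseteq\R$ are nonempty open sets with
 $\{\xi_1\in U_1,\ \xi_2\in U_2\}=\{\xi_3\in U_3,\ \xi_4\in U_4\}$, then all four sets equal $\R$.
\end{lemma}
\begin{proof}
Suppose $s\in\partial U_1$, and let $J\subseteq U_2$ be an open interval. The arc $\{\xi_1=s,\ \xi_2\in J\}$ lies in the boundary of the common set. So each of its points has $\xi_3\in\partial U_3$ or $\xi_4\in\partial U_4$. Both $\xi_3$ and $\xi_4$ map the arc homeomorphically onto intervals, and the boundary of an open set is nowhere dense. The arc would thus be a union of two nowhere dense subsets, which is impossible. Hence $U_1=\R$. The other sets are treated in the same way.
\end{proof}

\begin{lemma}\label{lem:rigid}
 Let $f,g\in C^2(\R)$ have derivatives in $[\lambda,\Lambda]$. Suppose that continuous functions $a,\nu,b,\mu$ satisfy
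 \begin{align}\label{eq:exact}
  a(\xi_1)+\nu(\xi_2)=b(\xi_3)+\mu(\xi_4)\quad\text{on }\R^2,
 \end{align}
 and that $\nu$ is not affine. Then $f,g$ are affine and $a,\nu,b,\mu$ are polynomials of degree at most two.
\end{lemma}
\begin{proof}
We first gain smoothness by integration, a standard device for functional equations \citep{Acz66}. We claim that if $f,g\in C^k$ with $k\ge2$, then all continuous solutions of $\varphi_1(\xi_1)+\varphi_2(\xi_2)=\varphi_3(\xi_3)+\varphi_4(\xi_4)$ are $C^k$. Use the coordinates $(s,t)=(\xi_1,\xi_2)$ and a smooth, compactly supported $\psi$ with integral one. Then
\begin{align*}
 \varphi_1(s)=\text{const}+\sum_{j=3,4}\int\varphi_j(\xi_j(s,t))\,\psi(t)\,\mathrm dt .
\end{align*}
Suppose all four functions are $C^i$ with $i<k$, and differentiate $i$ times under the integral. The terms involving lower derivatives of $\varphi_j$ are $C^1$ in $s$. The remaining term is $\int\varphi_j^{(i)}(\xi_j)(\partial_s\xi_j)^i\psi\,\mathrm dt$. Taking $\xi_j$ as the variable of integration moves all dependence on $s$ into a $C^1$ factor. So $\varphi_1\in C^{i+1}$, and the same argument applies to the other three functions. The claim follows by induction.

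In particular, $a,\nu,b,\mu$ are $C^2$. The mixed derivative of \eqref{eq:exact} gives
\begin{align}\label{eq:mixed}
 f'(\xi_1)\,\nu''(\xi_2)=g'(\xi_3)\,\mu''(\xi_4).
\end{align}
Since $(\xi_2,\xi_4)$ ranges over $\R^2$, a single zero of $\nu''$ would force $\mu''\equiv0$ and then $\nu''\equiv0$. So both sides of \eqref{eq:mixed} are nowhere zero. Let $H(x,y)$ be the logarithm of their absolute value. The two expressions for $H$ form an identity to which the claim applies. It shows that $f,g\in C^k$ implies $\log f',\log g'\in C^k$. Hence all functions involved are smooth.

Put $u(x)=1/f'(x)$ and $v(y)=1/g'(y)$. These functions are bounded, and $uv\ge\Lambda^{-2}>1$. The two expressions for $H$ give $uH_x+H_y=-u'$ and $H_x+vH_y=-v'$, so
\begin{align*}
 H_x=\frac{v'-vu'}{uv-1},\qquad H_y=\frac{u'-uv'}{uv-1}.
\end{align*}
Equality of the mixed derivatives of $H$ now reads
\begin{align}\label{eq:compat}
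 (uv-1)(v''-u'')=u\,v'^2-v\,u'^2 .
\end{align}
Let $x_n$ minimize $u(x)+x^2/n$. Then $x_n^2/n$ is bounded, so $u'(x_n)\to0$, and $u''(x_n)\ge-2/n$. Inserting $x_n$ into \eqref{eq:compat} gives $v''(y)\ge0$ for every $y$. A bounded convex function on $\R$ is constant, so $v$ is constant. By symmetry, so is $u$. By \eqref{eq:mixed}, $\nu''$ and $\mu''$ are then constant, and \eqref{eq:exact} gives the claim for $a$ and $b$.
\end{proof}

We now turn to the theorems. Both upper bounds in Theorem~\ref{thm:main} follow from \eqref{eq:tiny} and $\Gamma(p)\le h(p,p_\theta)+h(p_\theta,q_\theta)$, so only the lower bounds need proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose the bound fails for every choice of $\tau$ and $c$. Then there are $p_n\in\Pf$ with $h(p_n,\gamma)\to0$, minimizers $\theta_n$, and $q_n\in\Pb$ such that
\begin{align*}
 t_n:=h(p_n,p_{\theta_n})\ge e^{-c_0/\delta(\theta_n)^2},\qquad h(p_n,q_n)<t_n/n .
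\end{align*}
We have $0<t_n\to0$, and $\theta_n\to\theta^*$ by Lemma~\ref{lem:family}(iii). By \eqref{eq:tiny}, $h(p_{\theta_n},q_{\theta_n})\le t_n^2$. The normalized differences
\begin{align*}
 Z_n=\frac{\sqrt{p_n}-\sqrt{p_{\theta_n}}}{t_n},\qquad
 \tilde Z_n=\frac{\sqrt{q_n}-\sqrt{q_{\theta_n}}}{t_n}
\end{align*}
thus satisfy $\|Z_n\|=1$ and $\|Z_n-\tilde Z_n\|\to0$. We pass to subsequences freely. In particular, both sequences converge weakly to the same $Z\in L^2(\R^2)$.

\emph{Step 1: decomposition.} Apply Lemma~\ref{lem:parts} to $p_n$ and $\theta_n$. The functions $\bar f_n$ converge to the regression line $f^*$ of $\gamma$, and $f_n-\bar f_n\to0$ locally in measure. Since first and second derivatives are uniformly bounded, $f_n\to f^*$ and $f_n'\to(f^*)'$ locally uniformly.

Let $d_n$ be $f_n-\bar f_n$ truncated to $[-1,1]$. By Lemma~\ref{lem:parts}, the functions
\begin{align*}
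 u_n=(A_n-\bar A_n)/t_n,\qquad v_n=(B_n-\bar B_n)/t_n,\qquad w_n=\bar A_nd_n/t_n
\end{align*}
are bounded in $L^2(\R)$. Up to a remainder of norm at most $t_n$, we have
\begin{align}\label{eq:decomp}
 Z_n=u_n(x)\,\bar B_n(y-f_n(x))+v_n(y-f_n(x))\,\bar A_n(x)+w_n(x)\,k_n(x,y),
\end{align}
where
\begin{align*}
 k_n(x,y)=\frac{\bar B_n(y-f_n(x))-\bar B_n(y-\bar f_n(x))}{d_n(x)} .
\end{align*}
Where $d_n(x)=0$ we put $k_n=-\bar B_n'(y-\bar f_n(x))$. Write $\sqrt\gamma=A^*(x)B^*(y-f^*(x))$. Then $k_n\to-(B^*)'(y-f^*(x))$ pointwise.

By Lemma~\ref{lem:family}(i), $\bar A_n(s)$, $\bar B_n(s)$ and $|\bar B_n'(s)|$ are at most $Ce^{-cs^2}$. So each term of \eqref{eq:decomp} has the form $U_n(\zeta_n)K_n$, where
\begin{itemize}
 \item $U_n$ converges weakly in $L^2(\R)$ to some $U$,
 \item $\zeta_n$ is $x$ or $y-f_n(x)$, and converges locally in $C^1$ to an affine function $\zeta$,
 \item $K_n$ converges pointwise to some $K$, and
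 \begin{align*}
 |K_n|\le C\bigl\{e^{-cx^2}+e^{-c(y-f_n(x))^2}+e^{-c(y-\bar f_n(x))^2}\bigr\}.
 \end{align*}
\end{itemize}
Since $h(q_n,q_{\theta_n})=O(t_n)$, the sequence $\tilde Z_n$ has an analogous decomposition into three terms $\tilde U_n(\tilde\zeta_n)\tilde K_n$, with $x$ and $y$ exchanged.

\emph{Step 2: $Z=0$.} Test \eqref{eq:decomp} against a continuous function of compact support, using the coordinates $(x,y-f_n(x))$. This shows that $Z$ is the sum of the three limits $U(\zeta)K$. The ratio $(B^*)'/B^*$ is linear, so in standard units $Z\in\sqrt\gamma\,\T^\rightarrow$. Likewise $Z\in\sqrt\gamma\,\T^\leftarrow$. By Lemma~\ref{lem:tangent}, $Z\in\sqrt\gamma\,\T$.

For large $n$, the minimizer $\theta_n$ is an interior point of $\Theta$. So $Z_n$ is orthogonal to the partial derivatives of $\sqrt{p_\theta}$ at $\theta_n$. Also $\langle Z_n,\sqrt{p_{\theta_n}}\rangle=-t_n/2$. By Lemma~\ref{lem:family}(iii), $Z$ is orthogonal to $\sqrt\gamma\,\T$. Hence $Z=0$.

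\emph{Step 3: $\|Z\|=1$.} Take one forward and one backward term. Their inner product is $\int W_nK_n\tilde K_n$, where $W_n=U_n(\zeta_n)\tilde U_n(\tilde\zeta_n)$. A forward and a backward coordinate always form a uniformly bi-Lipschitz map, and here their values at the origin are bounded. Therefore $|K_n\tilde K_n|\le Ce^{-c|z|^2}$, and $K_n\tilde K_n\to K\tilde K$ strongly in $L^2(\R^2)$.

For the same reason, $W_n$ is bounded in $L^2(\R^2)$. Let $G_n=(\zeta_n,\tilde\zeta_n)$, with Jacobian determinant $J_n$. For a continuous $\psi$ of compact support,
\begin{align*}
 \int W_n\psi=\iint U_n(s)\,\tilde U_n(t)\,\frac{\psi}{|J_n|}\bigl(G_n^{-1}(s,t)\bigr)\,\mathrm ds\,\mathrm dt .
\end{align*}
The last factor converges strongly in $L^2(\R^2)$, since $G_n$ converges locally in $C^1$ to an invertible affine map. The product $U_n(s)\tilde U_n(t)$ converges weakly to $U(s)\tilde U(t)$, as one sees by testing against product functions. So $W_n$ converges weakly to $U(\zeta)\tilde U(\tilde\zeta)$.

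It follows that the inner product of the two terms converges to the inner product of their limits. Summing over the nine pairs gives $\|Z\|^2=\lim\langle Z_n,\tilde Z_n\rangle=1$. This contradicts Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose the bound fails for every choice of $\tau$ and $C$. Then there are $p_n\in\Pf$, $q_n\in\Pb$ and $\theta_n\to\theta^*$, with $0<\delta_n=\delta(\theta_n)\to0$, such that
\begin{align}\label{eq:contra}
 h(p_n,p_{\theta_n})<e^{-c_0/\delta_n^2},\qquad h(p_n,q_n)<e^{-n/\delta_n^2}.
\end{align}
For large $n$ we also have $h(q_n,q_{\theta_n})\le3e^{-c_0/\delta_n^2}$. After a translation, each $\theta_n$ has location zero. Along a subsequence, the rescaled shape parameters $(\beta_n/\delta_n,\kappa_n/\delta_n^2)$ converge to some $(\hat\beta,\hat\kappa)\ne0$. In this proof, $a^\circ,\dots,g^\circ$ denote the functions in \eqref{eq:local} for the shape $(\hat\beta,\hat\kappa)$ and the values of $\alpha_1,\alpha_2,\omega$ at $\theta^*$.

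\emph{Step 1: the limit near the origin.} With $A_n,B_n,f_n$ from Lemma~\ref{lem:parts}, put
\begin{align*}
 a_n(t)=2\delta_n^2\log A_n(t/\delta_n),\quad
 \nu_n(t)=2\delta_n^2\log B_n(t/\delta_n),\quad
 \hat f_n(t)=\delta_nf_n(t/\delta_n),
\end{align*}
allowing the value $-\infty$. Define $b_n,\mu_n,\hat g_n$ from $q_n$ in the same way.

By Lemma~\ref{lem:family}(i), there is $r_1\in(0,r)$ such that $\bar A_n$ and $\bar B_n$ are at least $ce^{-c_0/(2\delta_n^2)}$ on $[-r_1/\delta_n,r_1/\delta_n]$. By Lemma~\ref{lem:parts}, the integrals of $(A_n/\bar A_n-1)^2$, $(B_n/\bar B_n-1)^2$ and $\min\{1,(f_n-\bar f_n)^2\}$ over this interval tend to zero. Together with \eqref{eq:scaling2}, this shows that $a_n,\nu_n,\hat f_n$ converge in measure on $(-r_1,r_1)$ to $a^\circ,\nu^\circ,f^\circ$. The same holds for the backward functions. By the Arzel\`a--Ascoli theorem we may assume that $\hat f_n\to f$ and $\hat g_n\to g$ locally uniformly on $\R$. The limits have difference quotients in $[\lambda,\Lambda]$.

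\emph{Step 2: passing between the two directions.} Let
\begin{align*}
 \Phi_n(z)&=\delta_n^2\log p_n(z/\delta_n)=a_n(x)+\nu_n(y-\hat f_n(x)),\\
 \Psi_n(z)&=\delta_n^2\log q_n(z/\delta_n)=b_n(y)+\mu_n(x-\hat g_n(y)).
\end{align*}
By \eqref{eq:contra} and Chebyshev's inequality,
\begin{align*}
 \bigl|e^{\Phi_n/(2\delta_n^2)}-e^{\Psi_n/(2\delta_n^2)}\bigr|\le e^{-n/(2\delta_n^2)}
\end{align*}
outside a set whose measure tends to zero. Consequently, if one of $\Phi_n,\Psi_n$ converges locally in measure on an open set to a continuous real function, then the other converges there to the same function.

\emph{Step 3: continuation.} Let $I_1$ be the largest open interval around $0$ on which $f$ is analytic and $a_n$ converges locally in measure to an analytic function $a$. Let $I_2$ be the largest open interval around $0$ on which $\nu_n$ converges locally in measure to an analytic function $\nu$. Define $I_3$ for $(g,b_n)$ and $I_4$ for $\mu_n$ likewise. By Step~1 these intervals are nonempty. Put
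\begin{align*}
 \Omega=\{x\in I_1,\ y-f(x)\in I_2\},\qquad\tilde\Omega=\{y\in I_3,\ x-g(y)\in I_4\}.
\end{align*}
Shears preserve Lebesgue measure, and $\hat g_n\to g$ locally uniformly. So on $\tilde\Omega$, the sequence $\Psi_n$ converges locally in measure to the analytic function $\Psi=b(y)+\mu(x-g(y))$. By Step~2, so does $\Phi_n$.

Let $(x_0,y_0)\in\tilde\Omega$ and $e_0=y_0-f(x_0)$. Applying a shear once more, we obtain
\begin{align}\label{eq:cont}
 a_n(x)+\nu_n(e)\longrightarrow\Psi(x,f(x)+e)\quad\text{in measure near }(x_0,e_0).
\end{align}
This rules out two possibilities.

First, suppose $x_0\in I_1$ and $e_0\in\partial I_2$. By \eqref{eq:cont}, $\nu_n(e)$ converges in measure to $\Psi(x,f(x)+e)-a(x)$. This continuous limit cannot depend on $x$, and it is analytic in $e$ near $e_0$. That contradicts the maximality of $I_2$.

Second, suppose $x_0\in\partial I_1$ and $e_0\in I_2$. In the same way, $a_n$ converges in measure near $x_0$ to a continuous function $a$, and $\Psi(x,y)=a(x)+\nu(y-f(x))$ near $(x_0,y_0)$. Hence $\Psi_y(x,y)=\nu'(y-f(x))$. The function $\nu$ is analytic on $I_2$ with $\nu''(0)\ne0$, so there is $y_1$ arbitrarily close to $y_0$ with $\nu''(y_1-f(x_0))\ne0$. Using a local inverse of $\nu'$, we find that
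\begin{align*}
 f(x)=y_1-(\nu')^{-1}(\Psi_y(x,y_1))
\end{align*}
is analytic near $x_0$. Then so is $a$. That contradicts the maximality of $I_1$.

In the coordinates $(x,y-f(x))$, the set $\Omega$ is a possibly unbounded rectangle. We have shown that $\tilde\Omega$ can meet $\partial\Omega$ only in its corners. After removing these at most four points, $\tilde\Omega$ is still connected, and it shares the origin with $\Omega$. It is therefore contained in $\Omega$. So the open set $\tilde\Omega$ lies in the closure of $\Omega$, and hence in $\Omega$. By symmetry $\Omega=\tilde\Omega$, and Lemma~\ref{lem:rect} gives $I_1=\dots=I_4=\R$.

\emph{Step 4: conclusion.} The limits are analytic on $\R$, and by Step~2 they satisfy \eqref{eq:exact}. By Lemma~\ref{lem:rigid}, $\nu''$ and $\mu''$ are constant. On the other hand, \eqref{eq:riccati} gives $\nu''=-\alpha_2+\hat\beta_2\nu'+\hat\kappa\nu'^2$ near $0$, where $\nu'$ is not constant. So $\hat\beta_2=\hat\kappa=0$. The equation for $\mu$ gives $\hat\beta_1=0$. This contradicts $(\hat\beta,\hat\kappa)\ne0$.
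\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We first prove the bound in the situation of Theorem~\ref{thm:main}. Setting the shape parameters to zero turns $p_\theta$ into a Gaussian, so $N(p)\le\Delta(p)+C\delta$ by Lemma~\ref{lem:family}(iii). In case (a), either $\Delta(p)\ge N(p)/2$, or $\delta\ge cN(p)$ and hence $\Delta(p)\ge e^{-C/N(p)^2}$. In case (b), $\Delta(p)\le C\delta$ and hence $\delta\ge cN(p)$. Since $N(p)\le\sqrt2$, constant factors can be absorbed into the exponent. In all cases $\Gamma(p)\ge e^{-C/N(p)^2}$.

Now suppose the theorem is false. Then there are $p_n$ satisfying \ref{ass:K} and $q_n\in\Pb$ with $h(p_n,q_n)<e^{-n/N(p_n)^2}$, which tends to zero. We may assume $f_n(0)=0$ by translating $Y$, and $g_n(0)=0$ by shifting the backward noise. Along a subsequence, $f_n\to f$ and $g_n\to g$ locally in $C^2$, and the two forward densities converge in $L^1$. So $p_n$ and $q_n$ converge in $L^1$ to a density $p$ that is a product in $(\xi_1,\xi_2)$. The product densities $q_n(g_n(y)+e,y)$ converge in $L^1$ to $p(g(y)+e,y)$, which is therefore a product as well. Hence
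\begin{align*}
 \sqrt p=h_1(\xi_1)h_2(\xi_2)=h_3(\xi_3)h_4(\xi_4)\quad\text{a.e.}
\end{align*}
with nonnegative unit vectors $h_i\in L^2(\R)$.

Choose a continuous $\psi$ of compact support with $\int h_2\psi=1$. In the coordinates $(s,t)=(\xi_1,\xi_2)$,
\begin{align*}
 h_1(s)=\int h_3(\xi_3(s,t))\,h_4(\xi_4(s,t))\,\psi(t)\,\mathrm dt\quad\text{for a.e. }s.
\end{align*}
By the Cauchy--Schwarz inequality, the right side is a bilinear expression in $(h_3,h_4)$ bounded by $C\|h_3\|\|h_4\|$, uniformly in $s$. It is continuous in $s$ if $h_3,h_4$ are continuous with compact support, and by approximation it is continuous in general. The same argument applies to each $h_i$. So all four may be taken continuous, and the identity then holds everywhere.

Lemma~\ref{lem:rect} with $U_i=\{h_i>0\}$ shows that the $h_i$ are positive. The function $\log h_2$ is not affine, because $h_2\in L^2$. By Lemma~\ref{lem:rigid}, $p$ is Gaussian with regression slopes in $[\lambda,\Lambda]$. Enlarge this interval slightly within $(0,1)$, which can only decrease $\Gamma$. Then \ref{ass:G} holds with $\gamma=p$, and the first paragraph applies to $p_n$ for all large $n$. This is a contradiction.
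\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
In both cases $\Delta(p_\theta)=0$. We have $\delta=t$ in (a) and $\delta=\sqrt t$ in (b). The statements about $\Gamma$ thus follow from Theorem~\ref{thm:main}(b).

In (a), $\nu^\circ(u)=-u^2/2$, which the cut-off does not change. Every Gaussian close enough to $\gamma$ has the form $p_{\theta'}$ with $\theta'\in\Theta$ and zero shape parameters. So $N(p_\theta)\asymp t$ by Lemma~\ref{lem:family}(iii).

For (b), assign to a density with characteristic function $\phi$ the number $R=|\phi(2)|-|\phi(1)|^4$. It is invariant under translations and Lipschitz with respect to $h$. For an infinitely divisible law, the L\'evy--Khintchine formula and the inequality $1-\cos2s\le4(1-\cos s)$ give $R\ge0$. Since $\partial_\kappa\nu_\theta(u)=u^4/12$ at $\theta^*$, the bounds in the proof of Lemma~\ref{lem:family} show that the noise of $p_\theta$ has, for fixed $s$,
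\begin{align*}
 \phi(s)=e^{-s^2/2}\bigl\{1-\tfrac t{12}(s^4-6s^2)\bigr\}+o(t).
\end{align*}
This gives $R=-e^{-2}t+o(t)$. The noise density of $p_\theta$ thus has Hellinger distance at least $ct$ from every infinitely divisible density. The second inequality of Lemma~\ref{lem:parts} transfers this bound to the joint densities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The first inequality is clear. Let $q=p_3(y)p_4(x-g(y))$ with $g$ measurable, and put $t=h(p,q)>0$; the case $t=0$ is covered by letting $t$ be any positive upper bound. Replacing $p_3$ by the true marginal $p_Y$ moves $q$ by at most $t$. So $e(y)=h(p(\cdot\mid y),p_4(\cdot-g(y)))$ satisfies $\mathbb E[e(Y)^2]\le4t^2$.

Choose $y_0$ with $e(y_0)\le2t$, and let $\pi$ be the density $p(\cdot\mid y_0)$ shifted to have mean zero. For each $y$, some translate of $\pi$ lies within distance $s=e(y)+2t$ of $p(\cdot\mid y)$. Let $D$ be the absolute difference of the means of these two densities. Both have variance at most $K$, so the Cauchy--Schwarz inequality gives $D\le s(2\sqrt K+D)$. For $s\le1/2$ we get $D\le4\sqrt Ks$. The bound on the Fisher information shows that a shift by $D$ moves $\pi$ by at most $\sqrt KD/2$. Hence
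\begin{align*}
 h\bigl(p(\cdot\mid y),\pi(\cdot-g_0(y))\bigr)\le C\{e(y)+2t\},
\end{align*}
which is trivially true for $s>1/2$ as well. Squaring and integrating shows that $p_Y(y)\pi(x-g_0(y))\in\Pb$ lies within distance $Ct$ of $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
Fix the given topological order of $D$. Let $j$ be the last node in it that is preceded by one of its children in $D_0$, and let $V$ consist of $j$ and its predecessors. No node outside $V$ has a child in $V$, so $V$ is closed under taking parents in $D_0$. List $V$ in a topological order of $D_0$. Let $k$ be the last child of $j$ in this list, and let $S$ consist of the nodes before $k$ other than $j$. Then $S$ has the stated properties.

The nodes after $k$ in the list are not children of $j$, so $p(x_j\mid x_{V\setminus\{j\}})=p(x_j\mid x_k,x_S)$. Under $q$, the conditional density of $X_j$ given $X_{V\setminus\{j\}}$ is always a translate of one density $\pi$. The chain rule and $\KL\ge h^2$ give
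\begin{align*}
 \KL(p\|q)\ge\mathbb E\Bigl[\inf_{s\in\R}h\bigl(p(\cdot\mid X_k,X_S),\pi(\cdot-s)\bigr)^2\Bigr].
\end{align*}
The infimum may be taken over rational $s$. For fixed $X_S$ it is therefore attained, up to any given error, by a measurable function of $X_k$. This function, the density $\pi$ and the true conditional law of $X_k$ define a backward ANM for the pair. So the conditional expectation of the infimum given $X_S$ is at least $\Gamma_*(p_{jk\mid X_S})^2$.
\end{proof}

\end{document}
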